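\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\newcommand{\K}{\mathbb{K}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Jac}{\mathrm{J}_{\W}\varphi}

\title{Syzygies and Critical Points \\ in Deep Monomial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The weights at which the parametrization of a neural network loses rank are a basic object of Singular Learning Theory. For fully-connected networks of depth $L$, hidden width at most $D$ and activation $z^r$, Kohn, Marchetti, Shabir, Shahverdi and Wang identified these weights with those having an inactive or redundant neuron, provided that $r > 9(D(D-1))^{L-1}$. We give a short, elementary proof of their theorem. It rests on one estimate for the degree of a polynomial relation among the neurons of a layer, obtained from a Wronskian and Cramer's rule. It uses neither Mason's Theorem, nor the Newman--Slater Theorem, nor identifiability, and it works as soon as $r > (D-1)^{L-1} + (L-1)(D-1)^2$. We also determine exactly which networks with a layer of width one have to be excluded from the statement.
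\end{abstract}

\section{Introduction}\label{sec:intro}

A neural network is a map from weights to functions. Where the Jacobian of this map drops rank, the gradient of a loss can vanish for reasons that lie in the architecture \cite{TKB20}, and the Fisher metric degenerates further, which is the subject of Singular Learning Theory \cite{Wat09}. One would therefore like to recognize these \emph{critical points} by looking at the weights.

Kohn, Marchetti, Shabir, Shahverdi and Wang \cite{KMSSW26} achieved this for deep fully-connected networks with activation $z^r$. If the depth is $L$, the largest hidden width is $D$, and $r > 9(D(D-1))^{L-1}$, then the critical points are the \emph{subnetworks}: the weights for which some hidden neuron is inactive or redundant. Their proof has several stages. An identifiability theorem, proved from the Newman--Slater Theorem by pruning networks, shows that the neurons of a layer are nonzero and pairwise non-proportional. A many-term version of Mason's Theorem then bounds the common factor of two neurons. A second application of Mason's Theorem handles the polynomials that occur in the Jacobian. Finally, the kernel of the Jacobian is computed and compared with the generic fiber.

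In this work, we replace the first three stages by a single induction. The observation behind it is that all three concern \emph{syzygies}, i.e., linear relations with polynomial coefficients. A vanishing neuron, or a pair of proportional ones, is a syzygy of degree zero. A large common factor of two neurons is a two-term syzygy of small degree. The equation for the kernel, once its terms are grouped by neuron, also asks for a syzygy of small degree. So it is enough to show that, away from subnetworks, the least degree of a syzygy grows quickly from layer to layer. This follows from Cramer's rule for one matrix.

The only outside tool is the classical fact that linearly independent polynomials have a nonzero Wronskian. The argument also lowers the threshold to $r > (D-1)^{L-1} + (L-1)(D-1)^2$. For $D = 2$ this reads $r > L$, in place of $r > 9 \cdot 2^{L-1}$. For $D = 10$ and $L = 4$ it reads $r > 972$, in place of $r > 6{,}561{,}000$.

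\section{Related Work}\label{sec:relwork}

\paragraph{Algebraic geometry of polynomial networks.}
The algebraic study of monomial networks goes back to \cite{KTB19}. Identifiability for large $r$ was derived in \cite{FRWY24} from the linear independence of high powers of polynomials \cite{NS79}; see also \cite{Cra25}. Counterparts for generic polynomial activations are given in \cite{KMMM26, CH26}. We use none of these results, but we borrow from \cite{FRWY24} the standard device of restricting to a general line.

\paragraph{Critical points of the parametrization.}
For shallow sigmoidal networks, the link between a degenerate Fisher matrix and removable neurons is due to Fukumizu \cite{Fuk96}. Polynomial residual networks are treated in \cite{DMK26}, by a comparison of degrees that relies on the skip connections. The closest work is \cite{KMSSW26}, which contains the only earlier proof of the theorem that we know of. We keep two of its ideas. The first is that the degree of the reduced ratio of two neurons grows geometrically with the depth, because a relation between them pulls back to the previous layer, and that this growth can be compared with the degree of the neurons by Bernoulli's inequality (Lemmas 5.3 and 5.4 there). The second is to describe the kernel by rescalings, one layer at a time (Proposition 5.5 there).

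\paragraph{Wronskians and vanishing sums.}
Bounding the terms of a vanishing sum by means of a Wronskian is a classical method \cite{NS79, Vol85, BM86}. It also underlies the version of Mason's Theorem \cite{dB07} that is quoted in \cite{KMSSW26}. Our Lemma \ref{lem:power} is an easy estimate of this family, close in spirit to Voloch's work on diagonal equations \cite{Vol85}, and we claim no novelty for the technique. Our contribution is the reduction of the theorem to this one estimate, whose proof involves no radicals and no counting of roots.

\section{Background}

We recall the setting of \cite{KMSSW26}. The scalars are $\K = \mathbb{R}$ or $\K = \mathbb{C}$. Powers of vectors are taken entrywise, and $\odot$ is the entrywise product.

\subsection{Monomial Networks and their Jacobians}

Fix integers $L \geq 2$, $r \geq 1$, and positive widths $\mathbf{d} = (d_0, \ldots, d_L)$. The weights $\W = (W_1, \ldots, W_L)$, with $W_\ell \in \K^{d_\ell \times d_{\ell-1}}$, form a vector space $\mathcal{W}$. They define vectors of polynomials in $x = (x_1, \ldots, x_{d_0})$ by
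\begin{equation}\label{eq:forward}
p_1 = W_1 x, \qquad p_{\ell+1} = W_{\ell+1}\, p_\ell^{\,r}.
\end{equation}
The \emph{parametrization} is the map $\varphi \colon \W \mapsto p_L$. Let $h_\ell$ be the derivative of $p_\ell$ with respect to the weights, in a direction $\M = (M_1, \ldots, M_L) \in \mathcal{W}$. Then $\Jac(\M) = h_L$, and
\begin{equation}\label{eq:tangent}
h_1 = M_1 x, \qquad h_{\ell+1} = M_{\ell+1}\, p_\ell^{\,r} + r\, W_{\ell+1} \left( p_\ell^{\,r-1} \odot h_\ell \right).
\end{equation}
The entries of $p_\ell$ and $h_\ell$ have degree at most $r^{\ell-1}$.

\begin{defn}
A point $\W$ is \emph{regular} if the rank of $\Jac$ equals its maximum over $\mathcal{W}$ (which is the dimension of the image of $\varphi$), and \emph{critical} if the rank is smaller.
\end{defn}

Regularity is the non-vanishing of some minor, so the regular points form a nonempty Zariski-open set.

\subsection{Subnetworks and Rescalings}

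We write $(\ell, i)$ for neuron $i$ of layer $\ell$, and call it \emph{hidden} if $1 \leq \ell < L$. Let $N = d_1 + \cdots + d_{L-1}$ be the number of hidden neurons, and $D = \max\{d_1, \ldots, d_{L-1}\}$.

\begin{defn}
A hidden neuron $(\ell, i)$ is \emph{inactive} if $W_\ell[i,:] = 0$ or $W_{\ell+1}[:,i] = 0$. It is \emph{redundant} if $W_\ell[i,:]$ is nonzero and is a multiple of another row of $W_\ell$. We call $\W$ a \emph{subnetwork} if some hidden neuron is of either kind.
\end{defn}

An (infinitesimal) \emph{rescaling} at $\W$ is a direction $\M$ of the form
\begin{equation}\label{eq:rescaling}
M_\ell = \Lambda_\ell W_\ell - r\, W_\ell \Lambda_{\ell-1} \qquad (1 \leq \ell \leq L),
\end{equation}
where the $\Lambda_\ell$ are diagonal matrices with $\Lambda_0 = 0$ and $\Lambda_L = 0$. For such $\M$, induction in \eqref{eq:tangent} gives $h_\ell = \Lambda_\ell p_\ell$ for all $\ell$. Hence, at every $\W$, the rescalings lie in $\ker \Jac$.

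\section{Motivation: Kernel Vectors as Syzygies}\label{sec:motivation}

The following notion is what we will track through the network.

\begin{defn}
A \emph{syzygy} of a vector of polynomials $q = (q_1, \ldots, q_n)$ is a nonzero vector of polynomials $c = (c_1, \ldots, c_n)$ with $\sum_i c_i q_i = 0$. Its \emph{degree} is $\max_i \deg c_i$. We write $s(q)$ for the least degree of a syzygy of $q$, and $s_2(q)$ for the least degree of one with at most two nonzero entries. The value is $\infty$ if there is no such syzygy.
\end{defn}

To see why it matters, group the terms of the equation $h_L[j] = 0$ by neuron. With $p = p_{L-1}$ and $h = h_{L-1}$, it becomes
\[
\sum_i \Big( M_L[j,i]\, p[i] + r\, W_L[j,i]\, h[i] \Big)\, p[i]^{r-1} = 0 .
\]
If $s(p^{r-1}) > r^{L-2}$, then every bracket vanishes, and the neurons decouple.

It would not be enough to know that the entries of $p$ are nonzero and pairwise non-proportional, which is the statement $s_2(p) \geq 1$. For instance, if $q = (x_1 g, x_2 g)$, then $q^{r-1}$ has a syzygy of degree $r-1$, however large the degree of $g$ is. We will instead show that $s_2(p_\ell)$ gains a factor of about $r/(D-1)$ at each hidden layer.

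\section{Main Result}\label{sec:main}

Call $(\mathbf{d}, r)$ \emph{exceptional} if $d_0 = 1$, or $d_{\ell-1} = 1 < d_\ell$ for some hidden layer $\ell$, or $r = d_L = 1$.

\begin{thm}\label{thm:main}
Suppose that
\begin{equation}\label{eq:threshold}
r > (D-1)^{L-1} + (L-1)(D-1)^2 .
\end{equation}
Then every critical point of $\varphi$ is a subnetwork. Conversely, unless $(\mathbf{d}, r)$ is exceptional, every subnetwork is critical.
\end{thm}

The hypothesis $r > 9(D(D-1))^{L-1}$ of \cite[Theorem 5.1]{KMSSW26} implies \eqref{eq:threshold}. Indeed, $D^{L-1} \geq 1 + (L-1)(D-1)$, so the right-hand side of \eqref{eq:threshold} is at most $(D(D-1))^{L-1}$.

\begin{rmk}
The statement in \cite{KMSSW26} lists no exceptions, although hidden layers of width one are set aside in a remark. The exceptions are necessary. For $\mathbf{d} = (1,2,1)$, say, every point is a subnetwork, including the regular ones. Appendix \ref{app:one} shows that the converse fails in every exceptional case. Thus Theorem \ref{thm:main} contains the original statement in all cases in which the latter is true.
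\end{rmk}

We assume \eqref{eq:threshold} from now on. We will use the Wronskian criterion (see, e.g., \cite{BD10}): \emph{if $F_1, \ldots, F_k \in \K[t]$ are linearly independent over $\K$, then the matrix of derivatives $(F_i^{(j)})_{0 \leq j < k,\, 1 \leq i \leq k}$ has nonzero determinant.} For $D \geq 2$, put
\[
\kappa = \frac{r - (D-1)^2}{D-1} > 0 .
\]

\begin{lemm}\label{lem:power}
Let $D \geq 2$, let $q$ be a vector of at most $D$ polynomials in $\K[t]$, and let $m \geq r-1$. Then $s(q^m) \geq \kappa\, s_2(q)$.
\end{lemm}

\begin{proof}
We may assume that no $q_i$ is zero, since otherwise $s_2(q) = 0$. Let $c$ be a syzygy of $q^m$ of degree $e$. Among the nonzero terms $c_i q_i^m$, keep a minimal family that is linearly dependent over $\K$. After renumbering and absorbing constants into the $c_i$, we have
\begin{equation}\label{eq:relation}
c_1 q_1^m + \cdots + c_n q_n^m = 0, \qquad 2 \leq n \leq D,
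\end{equation}
where any $n-1$ of the terms are linearly independent. Divide $q_1, \ldots, q_n$ by their gcd, which preserves these properties, and let $a$ be the largest of their degrees after the division. Since $(q_2, -q_1)$ is a syzygy of two entries of the original vector, $a \geq s_2(q)$.

Put $u = m - n + 2$, which is positive as $m \geq (D-1)^2$. The $k$-th derivative of $c_i q_i^m$ is $q_i^{m-k}$ times a polynomial of degree at most $e + ka$. So for $0 \leq k \leq n-2$ we can write
\[
(c_i q_i^m)^{(k)} = A[k,i]\; q_i^{\,u}, \qquad \deg A[k,i] \leq e + (n-2)a .
\]
This defines an $(n-1) \times n$ polynomial matrix $A$. It has rank $n-1$ over $\K(t)$ by the Wronskian criterion, and differentiating \eqref{eq:relation} shows that it annihilates $(q_1^u, \ldots, q_n^u)$. By Cramer's rule, the vector of signed maximal minors of $A$ equals $g \cdot (q_1^u, \ldots, q_n^u)$ for some nonzero $g \in \K(t)$. As the $q_i$ have no common factor, $g$ is a polynomial. Comparing degrees,
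\[
u a \leq (n-1)\big( e + (n-2) a \big).
\]
Therefore $(n-1)\, e \geq \big(m - n(n-2)\big)\, a \geq \big(r - (n-1)^2\big)\, a$. Since $n \leq D$, this gives $e \geq \kappa a$.
\end{proof}

We now apply this estimate once per layer.

\begin{lemm}\label{lem:layers}
Suppose that $\W$ is not a subnetwork, and let $1 \leq \ell < L$. Then the entries of $p_\ell$ are nonzero, and $s(p_\ell^{\,r-1}) > r^{\ell-1}$.
\end{lemm}

\begin{proof}
If $D = 1$, then $p_\ell$ is a single nonzero polynomial, and there are no syzygies. Let $D \geq 2$. Then $r \geq 2$, so a zero entry of $p_\ell$ would give $s(p_\ell^{\,r-1}) = 0$, and it suffices to prove the inequality.

Let $c$ be a syzygy of $p_\ell^{\,r-1}$. Substitute $x = y + tz$, where $y, z \in \K^{d_0}$ are chosen so that $c(y) \neq 0$ and all entries and $2 \times 2$ minors of the matrix $(W_1 y \mid W_1 z)$ are nonzero. A general choice works, because the rows of $W_1$ are nonzero and pairwise non-proportional. From here on all polynomials lie in $\K[t]$. The vector $c$ is still a syzygy, its degree has not increased, and $s_2(p_1) \geq 1$.

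Let $1 \leq k < \ell$, and let $b$ be a syzygy of $p_{k+1} = W_{k+1} p_k^{\,r}$ with at most two nonzero entries. The rows of $W_{k+1}$ are nonzero and pairwise non-proportional, so $b^\top W_{k+1} \neq 0$. This vector is a syzygy of $p_k^{\,r}$, of degree at most that of $b$. Together with Lemma \ref{lem:power}, we get
\[
s_2(p_{k+1}) \geq s(p_k^{\,r}) \geq \kappa\, s_2(p_k).
\]
Hence $s_2(p_\ell) \geq \kappa^{\ell-1}$, and Lemma \ref{lem:power} with $m = r-1$ shows that $c$ has degree at least $\kappa^\ell$. Finally, by Bernoulli's inequality and \eqref{eq:threshold},
\[
\frac{\kappa^\ell}{r^{\ell-1}} = \frac{r}{(D-1)^\ell} \left( 1 - \frac{(D-1)^2}{r} \right)^{\ell} \geq \frac{r - \ell (D-1)^2}{(D-1)^\ell} > 1 . \qedhere
\]
\end{proof}

\begin{prop}\label{prop:kernel}
If $\W$ is not a subnetwork, then $\ker \Jac$ is the space of rescalings, and it has dimension $N$.
\end{prop}

\begin{proof}
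Let $\M \in \ker \Jac$, so that $h_L = \Lambda_L p_L$ with $\Lambda_L = 0$. We descend through the layers. Suppose that $1 \leq \ell < L$ and $h_{\ell+1} = \Lambda_{\ell+1} p_{\ell+1}$ with $\Lambda_{\ell+1}$ diagonal, and put $B = M_{\ell+1} - \Lambda_{\ell+1} W_{\ell+1}$. By \eqref{eq:forward} and \eqref{eq:tangent}, for every $j$,
\[
\sum_i \Big( B[j,i]\, p_\ell[i] + r\, W_{\ell+1}[j,i]\, h_\ell[i] \Big)\, p_\ell[i]^{r-1} = 0 .
\]
The brackets have degree at most $r^{\ell-1}$, so they all vanish by Lemma \ref{lem:layers}. No column of $W_{\ell+1}$ is zero, so each $h_\ell[i]$ is a scalar multiple of $p_\ell[i]$. That is, $h_\ell = \Lambda_\ell p_\ell$ with $\Lambda_\ell$ diagonal. Dividing the brackets by $p_\ell[i] \neq 0$ now gives $B = -r\, W_{\ell+1} \Lambda_\ell$, which is \eqref{eq:rescaling} for layer $\ell+1$. The descent ends with $h_1 = \Lambda_1 p_1$, i.e., $M_1 = \Lambda_1 W_1$. So $\M$ is a rescaling.

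The linear map $(\Lambda_1, \ldots, \Lambda_{L-1}) \mapsto \M$ is injective: if $\ell$ is the first index with $\Lambda_\ell \neq 0$, then $M_\ell = \Lambda_\ell W_\ell \neq 0$. The dimension is therefore $N$.
\end{proof}

For the converse, we exhibit one more kernel vector at each subnetwork.

\begin{prop}\label{prop:converse}
If $(\mathbf{d}, r)$ is not exceptional and $\W$ is a subnetwork, then $\dim \ker \Jac > N$.
\end{prop}

\begin{proof}
Suppose that $d_0, \ldots, d_{L-1} \geq 2$, so that $r \geq 2$. The small changes needed for width one are in Appendix \ref{app:one}. For a hidden or output neuron $(\ell, i)$, let $E_{\ell,i} \subseteq \K^{d_{\ell-1}}$ be the space of rows $M_\ell[i,:]$, where $\M$ ranges over the kernel vectors for which $M_1, \ldots, M_{\ell-1}$ and the other rows of $M_\ell$ vanish. Lifting bases of these spaces gives kernel vectors in block echelon form, so
\[
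\dim \ker \Jac \geq \sum_{\ell, i} \dim E_{\ell,i} .
\]
A hidden neuron has two properties:
\begin{itemize}
\item[(a)] $W_\ell[i,:] \in E_{\ell,i}$, by rescaling this neuron alone.
\item[(b)] If $p_\ell[i] = 0$ or $W_{\ell+1}[:,i] = 0$, then $E_{\ell,i} = \K^{d_{\ell-1}}$. Indeed, by \eqref{eq:tangent}, any $\M$ supported on the row $M_\ell[i,:]$ has $h_{\ell+1} = 0$, and hence $h_L = 0$.
\end{itemize}
So each hidden neuron contributes at least $1$ to the sum, and we need one further dimension. An inactive neuron $(\ell, i)$ provides it, since it contributes $d_{\ell-1} \geq 2$ by (b).

If layer $\ell$ has a redundant neuron, then $v\, p_\ell^{\,r} = 0$ for some constant row $v \neq 0$, and $v \in E_{\ell+1,1}$ by \eqref{eq:tangent}. If $\ell + 1 = L$, this is the further dimension. Otherwise $\dim E_{\ell+1,1} \geq 2$: either $v$ and $W_{\ell+1}[1,:]$ are linearly independent and (a) applies, or $p_{\ell+1}[1] = 0$ and (b) applies.
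\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The non-subnetworks form a Zariski-open set, on which $\dim \ker \Jac = N$ by Proposition \ref{prop:kernel}. If this set is nonempty, it meets the regular points, so the maximal rank is $\dim \mathcal{W} - N$ and every non-subnetwork is regular. This proves the first claim. If $(\mathbf{d}, r)$ is not exceptional, then the set is nonempty, as it contains the weights $W_\ell[i,j] = i^{\,j-1}$. Every subnetwork is then critical by Proposition \ref{prop:converse}.
\end{proof}

\section{Conclusions and Future Work}

The description of the critical points of a deep monomial network follows from one inequality, $s(q^m) \geq \kappa\, s_2(q)$, applied layer by layer. This also gives a smaller threshold on the activation degree.

We do not know whether the threshold has to depend on the depth. The factor $D-1$ that is lost at each layer cannot be removed from Lemma \ref{lem:power} itself. For $q = (t+1, \ldots, t+D)$ we have $s_2(q) = 1$, while $q^m$ has a syzygy of degree at most $e$ as soon as $D(e+1) > m + e + 1$, so that $s(q^m) \leq m/(D-1)$. A bound in terms of $D$ alone would have to use more about the polynomials that a network can compute.

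\appendix

\section{Layers of Width One}\label{app:one}

We continue to assume \eqref{eq:threshold}. Note that $r = 1$ then forces $D = 1$.

\begin{proof}[Proof of Proposition \ref{prop:converse}, remaining cases]
If $r \geq 2$, the proof in Section \ref{sec:main} applies unchanged, except for an inactive neuron $(\ell, i)$ with $d_{\ell-1} = 1$. In that case $\ell \geq 2$ and $d_\ell = 1$, because $(\mathbf{d}, r)$ is not exceptional. So $W_\ell = 0$ or $W_{\ell+1} = 0$, and the output stays zero when $W_1$ varies. Hence $\dim E_{1,1} = d_0 \geq 2$, which gives the further dimension.

If $r = 1$, then $D = 1$ and $d_0, d_L \geq 2$. At a subnetwork some $W_k$ is zero, so $\Jac(\M)$ depends only on $M_k$. The rank is then at most $\max\{d_0, d_L\} < d_0 + d_L - 1 = \dim \mathcal{W} - N$.
\end{proof}

\begin{prop}
If $(\mathbf{d}, r)$ is exceptional, then some subnetwork is regular.
\end{prop}

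\begin{proof}
If $d_{\ell-1} = 1 < d_\ell$ for a hidden layer $\ell$, then $W_\ell$ always has a zero row or two proportional rows. So all points are subnetworks, including the regular ones. In the other exceptional cases $D = 1$. If $d_0 = 1$, take $W_L = 0$ and all other weights equal to $1$. If $r = d_L = 1$, take $W_1 = 0$ and all other weights equal to $1$. These points are subnetworks, and $\Jac(\M)$ equals $M_L\, x^{r^{L-1}}$ and $M_1 x$, respectively. In both cases the Jacobian maps onto the space of all $d_L$-tuples of forms of degree $r^{L-1}$, so its rank is maximal.
\end{proof}

\end{document}
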